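# The Price of an Invisible Cut: Sharp Burst-Length Thresholds for Deletions from Markov Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartman et al. (2026) model the removal of reasoning steps as $k$ burst deletions from an order-$m$ Markov teacher whose next-token probabilities are at least $\gamma$. They bound the KL detectability by $km\log(1/\gamma)+I(X;S)$, where $X$ is the trace and $S$ is the deletion mask. We determine how far a better choice of mask can lower this cost. We fix the alphabet and $\gamma$, let $m\to\infty$, release the first $e^{o(m)}$ surviving tokens, and require at least $m$ released tokens after each burst. Bursts are nonempty, have length at most $e^{mR}$, and may depend on the whole trace. Against the worst teacher, the best rule has detectability $\Theta(km)$ for $R<C$, $\Theta(m)$ for $C<R<\kappa$, and $e^{-\Omega(m)}$ for $R>\kappa$. Here $C$ is the capacity of the symmetric channel with off-diagonal entries $\gamma$, and $\kappa$ is the divergence between two of its rows. For a noisy shift-register teacher, with cuts a large constant multiple of $m$ apart, we also find the exact first-order trade-off between detectability and $I(X;S)$. It is the channel's sphere-packing exponent, so for this teacher a well-hidden mask must depend heavily on the trace.

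## 1 Introduction

Publishing reasoning traces makes a model easier to trust and easier to copy. Antidistillation defenses alter the traces so that a student learns less from them, but an attacker who notices the alteration can filter it out. Hartman et al. (2026) therefore treat detectability as part of the problem. Their defense, TARS, deletes $k$ influential sentences from a finished trace. For a Markov teacher, they prove that each deletion costs $O(m)$ in KL divergence, with an additional charge when the mask depends on the trace.

This leaves open whether the cost comes from deletion itself or from a poor choice of what to delete. The defender has the whole trace in hand. It could search for a place where the text resumes as though nothing had been removed. We ask how much such a search can achieve, and how far ahead it must reach. Our contributions, all in the setting of Section 3, are the following.

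1. **A lower bound for every rule.** For each $R<C$, some teacher forces detectability $\Omega(km)$ on every rule that makes $k$ separated cuts of length at most $e^{mR}$. No method of selecting sentence-length bursts can improve the order of the earlier bound for all teachers.
2. **Two sharp thresholds.** For $R>C$, every teacher admits $k$ cuts at total cost $O(m)$, with no stationarity or mixing assumption. This remaining cost is unavoidable in the worst case for $R<\kappa$, and vanishes for $R>\kappa$.
3. **The exact role of mask information.** For a noisy shift register and widely spaced cuts, the least detectability with $I(X;S)\le kmR$ is $km(E_{\rm sp}(R)+o(1))$ for each $R>0$, where $E_{\rm sp}$ is the sphere-packing exponent.

## 2 Related Work

**Antidistillation:** Savani et al. (2025) perturb the teacher's sampling, Ding et al. (2025) remove self-talk from traces, and Allouah et al. (2026) study a game against an adaptive student. The closest work is Hartman et al. (2026), whose source model and detectability measure we adopt. They prove upper bounds for a given mask rule. We know of no published result that optimizes over rules in this model.

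**Hidden modifications:** KL divergence is the security measure in Cachin's (1998) model of steganography. Filler et al. (2009) prove a square-root law for imperfect embedding in Markov covers. Mörters and Redl (2016) construct random shifts that embed a prescribed law in a two-sided recurrent chain. Our law-preserving deletion combines return times (Kakutani, 1943; Kac, 1947) with slice sampling (Neal, 2003). The same level sets of a density ratio appear in Goc and Flamich (2024).

**Selecting among samples:** Roughly $e^{D(\tau\|\sigma)}$ independent draws from $\sigma$ are needed to imitate $\tau$ when the log-likelihood ratio concentrates (Chatterjee and Diaconis, 2018; Günlü and Bloch, 2026). Our upper bound for $R>\kappa$ adapts approximate rejection sampling (Block and Polyanskiy, 2023). Those results do not give our minimax thresholds: our candidates overlap, may come from a slowly mixing source, and are shared among $k$ adaptively placed cuts.

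**Coding theory:** The sphere-packing exponent is classical (Shannon et al., 1967), and $C$ and $\kappa$ are the two constants in Burnashev's (1976) feedback exponent. Noisy linear recursions were studied by Diaconis and Graham (1992). Our choice of recursion uses Rabin's (1981) random-polynomial argument.

## 3 Formulation

Fix an alphabet $\mathcal A$ of size $q\ge2$ and a constant $0<\gamma<1/q$. A *teacher* consists of a prompt $X_{1-m},\dots,X_0$ and a kernel $p(a\mid h)\ge\gamma$, for $a\in\mathcal A$ and $h\in\mathcal A^m$. Its context at time $t$ is $H_t=(X_{t-m+1},\dots,X_t)$. We write $P_0$ for the law of $(X_1,\dots,X_n)$, and $K(c,\cdot)$ for the law of $H_{t+m}$ given $H_t=c$. Logarithms are natural.

A *mask* consists of burst lengths $\ell_1,\dots,\ell_k\ge1$ and a *schedule* $t_1,\dots,t_k$ satisfying
$$t_1\ge0,\qquad t_{j+1}-t_j\ge m,\qquad t_k+m\le n.$$
Burst $j$ follows the $t_j$-th released token. It removes the source positions $(u_j,v_j]$, where $u_j=t_j+\sum_{i<j}\ell_i$ and $v_j=u_j+\ell_j$. The spacing condition says that exactly $km$ released tokens lose part of their context.

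The output $Y$ consists of the first $n$ surviving tokens. A *rule* draws a mask $S$ knowing the teacher and the entire trace $X$, which is finite and long enough to contain every allowed mask. The rule's *detectability* is $D(P_Y\|P_0)$.

Hartman et al. (2026, Appendix I) prove that every fixed mask satisfies
$$D(P_Y\|P_0)\le km\log(1/\gamma),\tag{1}$$
and that a trace-dependent rule costs at most $I(X;S)$ more. The best guarantee that can hold for all teachers is
$$D^*(L)=\sup_{\text{teachers}}\ \inf_{\text{rules with all }\ell_j\le L}D(P_Y\|P_0).$$

Let $\beta=1-(q-1)\gamma$. Let $W_a$ be the law on $\mathcal A$ with mass $\beta$ at $a$ and $\gamma$ elsewhere. Name two symbols $0$ and $1$, write $W=W_0$, and let $U$ be uniform on $\mathcal A$. Define
$$C=D(W\|U),\qquad \kappa=D(W_0\|W_1)=(\beta-\gamma)\log\frac\beta\gamma,$$
$$E_{\rm sp}(R)=\min\{D(V\|W):D(V\|U)\le R\}.$$
Convexity gives $0<C\le(1-1/q)\kappa$. By compactness, $E_{\rm sp}$ is right-continuous, and it is positive exactly when $R<C$.

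Throughout, $m\to\infty$ with $q,\gamma,R$ fixed, $\log n=o(m)$, and $1\le k\le n/m$. Implied constants in the main results depend only on $q,\gamma,R$.

## 4 Method

### 4.1 Splicing at a Return Time

A cut is invisible if the defender waits for the current context to recur, but this takes up to $q^m$ steps on average. It is enough to find $m$ tokens that could plausibly have followed the context. Algorithm 1 does this for a stationary source with context law $\pi$.

> **Algorithm 1.** Law-preserving deletion after position $t$.
> 1. Set $c=H_t$, $z_i=H_{t+m+i}$ for $i\ge0$, and $\rho(z)=K(c,z)/\pi(z)$.
> 2. Draw $\omega$ uniformly from $(0,\rho(z_0))$.
> 3. Let $\ell$ be the first $i\ge1$ with $\rho(z_i)>\omega$.
> 4. Delete positions $(t,t+\ell]$.

The true continuation $z_0$ already lies in the set being sought. The search is therefore a return, and return times can be bounded without any mixing estimate.

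### 4.2 Paying Once for Stationarity

A prompted teacher need not be stationary, and it may not reach equilibrium within $L$ steps. We give the first burst a uniformly random length in $\{1,\dots,L\}$. Over any much shorter horizon, what follows is close to *some* stationary Markov source. Algorithm 1 then hides all the other cuts, and only the first is charged under (1).

### 4.3 Two Teachers That Resist Deletion

The *register teacher* follows a noisy linear recursion. A blind cut scrambles its next $m$ prediction errors, and making them look natural again takes about $mC$ nats of information. The *script teacher* recites a noisy word consisting mostly of ones, and then emits noisy zeros. A lost passage takes about $e^{m\kappa}$ steps to reappear by chance.

## 5 Theoretical Analysis of Detectability

**Theorem 5.1 (Two thresholds).** *In the setting of Section 3, with $L=\lfloor e^{mR}\rfloor$,*
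$$D^*(L)=\begin{cases}\Theta(km),&0\le R<C,\\ \Theta(m),&C<R<\kappa,\\ e^{-\Omega(m)},&R>\kappa.\end{cases}$$
*The upper bounds can be attained on any prescribed schedule. The lower bounds hold even when the schedule is chosen after seeing the trace.*

For $q=2$ and $\gamma=0.1$, the thresholds are $C\approx0.368$ and $\kappa\approx1.758$.

Put $g=2\lceil m\log q/\gamma\rceil$. Call a schedule *wide* if $t_1\ge g$ and $t_{j+1}-t_j\ge g+m$.

**Theorem 5.2 (Detectability versus mask information).** *For all large $m$ there are a teacher kernel and a number $B=m^{O(1)}$ such that the following hold for every prompt.*

*(a) Every rule that uses only wide schedules, whatever its burst lengths, satisfies*
$$D(P_Y\|P_0)\ge km\,E_{\rm sp}\!\left(\frac{I(X;S)}{km}+\frac{\log B}{m}\right)-k\log(n+1).$$

*(b) For each fixed $R>0$ and each schedule, some rule with bursts of length at most $e^{mR}$ has $I(X;S)\le kmR$ and $D(P_Y\|P_0)\le km(E_{\rm sp}(R)+o(1))$.*

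The additive term $I(X;S)$ in the earlier bound suggests preferring masks that depend little on the trace. For this teacher and wide schedules, that preference fails. Every rule with $I(X;S)=o(km)$ has detectability at least $(D(U\|W)-o(1))km$, and detectability $o(km)$ requires $I(X;S)\ge(C-o(1))km$.

Editing after generation, as TARS does, also matters. Call a rule *online* if its schedule is fixed and each $v_j$ is a stopping time for the source, with independent randomness allowed. Such a rule ends each burst before seeing what follows.

**Proposition 5.3 (Online rules).** *On a fixed wide schedule, the minimax detectability of online rules with bursts of length at most $e^{mR}$ is $\Theta(km)$ for $0\le R<\log q$, and $O(m)$ for $R>\log q$.*

Looking ahead thus lowers the first threshold from $\log q$ to $C$. All proofs are in Appendix A.

## 6 Conclusion & Discussion

In the worst case, the order $km$ cannot be improved until bursts reach length about $e^{mC}$. Beyond that length the factor $k$ disappears, and beyond $e^{m\kappa}$ so does the remaining cost. The first regime is the one relevant to sentence removal. By data processing, our lower bounds also apply when the entire edited trace is released and compared with a clean trace of matching length.

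The results have limits. Our upper bounds discard the unreleased tail, so they need not preserve a final answer. They show where the lower bounds stop holding and are not defenses in themselves, since traces with the teacher's own law cannot harm a student. The hard teachers are constructed, and we make no claim that language models resemble them. The behavior at $R=C$ and $R=\kappa$, and the leading constants of $D^*$, remain open.

### Reproducibility statement

There are no experiments. Beyond textbook facts, the proofs use only inequality (1) and the return-time theorem stated in Appendix A.3.

## Appendix A: Proofs

### A.1 Preliminaries

Write TV for total variation distance.

**Lemma A.1.** *Fix $\gamma_0,\varepsilon>0$.*

*(a) If the laws $V,V'$ on $\mathcal A$ are at least $\gamma$ everywhere, then $D(V\|U)\le C$ and $D(V\|V')\le\kappa$.*

*(b) Let $\tau,\sigma$ be laws on $\mathcal A^m$ whose next-token probabilities are all at least $\gamma_0$. Suppose $D(\tau(\cdot\mid z_{<i})\|\sigma(\cdot\mid z_{<i}))\le d$ for the next-token laws after every prefix. Then*
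$$\sum_z\big(\tau(z)-e^{m(d+\varepsilon)}\sigma(z)\big)_+\le e^{-\Omega(m)}.$$

*(c) Let $P,Q$ be laws on $\mathcal A^n$ with $Q\ge\gamma_0^n$ and $\mathrm{TV}(P,Q)\le e^{-\Omega(m)}$. Then $D(P\|P_0)\le D(Q\|P_0)+e^{-\Omega(m)}$.*

*Proof.* (a) We have $V=\sum_a\frac{V(a)-\gamma}{1-q\gamma}W_a$, and likewise for $V'$. Apply joint convexity.

(b) The sum is at most $\tau\{\log(\tau/\sigma)>m(d+\varepsilon)\}$. Under $\tau$, this log-ratio is a sum of $m$ bounded increments with conditional means at most $d$. Apply Azuma's inequality.

(c) Let $\delta=\mathrm{TV}(P,Q)$ and $b=n\log(1/\min(\gamma,\gamma_0))=e^{o(m)}$. Then
$$D(P\|Q)\le\sum_{P>Q}\Big[(P-Q)\log\frac PQ+Q\log\frac PQ\Big]\le\delta(b+1).$$
Since $|\log(Q/P_0)|\le b$,
$$D(P\|P_0)=D(P\|Q)+\mathbb E_P\log\frac Q{P_0}\le D(Q\|P_0)+\delta(3b+1).\qquad\square$$

### A.2 The Upper Bound Above $\kappa$

**Lemma A.2.** *Fix a schedule, an integer stride $d$ with $m\le d\le L$, and a kernel $\tau$ on $\mathcal A^m$. Let $\sigma_h$ be the law of $H_{t+d}$ given $H_t=h$. Suppose that $\lambda\ge1$ and*
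$$\sum_z(\tau(c,z)-\lambda\sigma_h(z))_+\le\eta\le\tfrac12\qquad\text{for all }c,h.$$
*Let $Q$ follow the teacher, except that the $m$ tokens after each cut are drawn from $\tau(c,\cdot)$, where $c$ is the preceding context. Then some rule with bursts of length at most $L$ has*
$$\mathrm{TV}(P_Y,Q)\le k\big(\eta+e^{-\lfloor L/d\rfloor/(2\lambda)}\big).$$

*Proof.* At cut $j$, the spacing condition makes $c=H_{u_j}$ the current context of the output too. Put $z_i=H_{u_j+m+id}$. For $i=1,\dots,\lfloor L/d\rfloor$, accept $z_i$ with probability
$$\min\Big\{1,\frac{\tau(c,z_i)}{\lambda\sigma_{z_{i-1}}(z_i)}\Big\}.$$
Set $\ell_j=id$ for the first accepted $i$, or for the last $i$ if none is accepted.

Condition on reaching step $i$ and on the history through $z_{i-1}$. The probability of accepting with value $z$ is $\lambda^{-1}\min\{\tau(c,z),\lambda\sigma_{z_{i-1}}(z)\}$. So acceptance has probability at least $1/(2\lambda)$, and the law of an accepted block is within $\eta$ of $\tau(c,\cdot)$.

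The kept block ends at a stopping time, so the source continues from it according to $p$. Summing the errors over the $k$ cuts gives the bound. $\square$

**Proposition A.3.** *For $R>\kappa$, every teacher and schedule admit a rule with bursts of length at most $e^{mR}$ and detectability $e^{-\Omega(m)}$.*

*Proof.* In Lemma A.2 take $d=m$, $\tau=K$, and $\lambda=e^{m(\kappa+\varepsilon)}$ with $\kappa+\varepsilon<R$. Then $Q=P_0$ and $\sigma_h=K(h,\cdot)$. Lemma A.1(a,b) gives $\eta=e^{-\Omega(m)}$, and Lemma A.1(c) finishes the proof. $\square$

### A.3 The Upper Bound Above $C$

We use the following theorem (Kakutani, 1943; Kac, 1947), which does not require ergodicity. *Let $(z_i)_{i\ge0}$ be stationary, let $\Pr(z_0\in F)>0$, and let $\ell$ be the first $i\ge1$ with $z_i\in F$. Conditionally on $z_0\in F$, the mean of $\ell$ is at most $1/\Pr(z_0\in F)$, and $(z_{\ell+i})_{i\ge0}$ has the same law as $(z_i)_{i\ge0}$.*

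**Lemma A.4.** *For any stationary order-$m$ source, with or without a probability floor, Algorithm 1 preserves the law of the whole sequence. For all $\lambda,L'>0$,*
$$\Pr(\ell>L')\le\frac\lambda{L'}+\sum_{c,z}\pi(c)\big(K(c,z)-\lambda\pi(z)\big)_+.$$

*Proof.* Condition on $X_{\le t}$ and put $F_x=\{z:\rho(z)>x\}$. The joint density of $(z_0,\omega)$ at $(z,x)$ is
$$K(c,z)\,\frac{\mathbf 1\{x<\rho(z)\}}{\rho(z)}=\pi(z)\mathbf 1\{z\in F_x\}.$$
Thus $\omega$ has density $\pi(F_x)$. Given $\omega=x$, the Markov property shows that $(z_i)$ is the stationary context chain conditioned on $z_0\in F_x$. By the return-time theorem, $X_{>t+\ell}$ and $X_{>t}$ have the same conditional law. This proves the first assertion.

The bound on the mean return time and Markov's inequality give
$$\Pr(\ell>L'\mid c)\le\int_0^\infty\min\{\pi(F_x),1/L'\}\,dx\le\frac\lambda{L'}+\int_\lambda^\infty\pi(F_x)\,dx.$$
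The last integral equals $\sum_z(K(c,z)-\lambda\pi(z))_+$. Average over $c$. $\square$

**Proposition A.5.** *For $R>C$, every teacher and schedule admit a rule with bursts of length at most $L=\lfloor e^{mR}\rfloor$ and*
$$D(P_Y\|P_0)\le m\log(1/\gamma)+e^{-\Omega(m)}.$$

*Proof.* Set
$$\varepsilon=\frac{R-C}4,\qquad L'=\lfloor e^{m(C+3\varepsilon)}\rfloor,\qquad M=n-t_1+(k-1)L',\qquad\delta=\frac{3mM}L.$$
Then $M\ge m$ and $\delta=e^{-\Omega(m)}$.

Condition on $X_{\le t_1}$. Draw $\ell_1$ uniformly from $\{1,\dots,L\}$, independently of the source. The sequence $X'$ after this burst follows $p$ from an initial context with law
$$\nu=\frac1L\sum_{i=1}^L\operatorname{Law}(H_{t_1+i}).$$

*Step 1: a nearby stationary source.* Arrange the $L$ tokens $X_{t_1-m+2},\dots,X_{t_1-m+1+L}$ in a cycle. Let $\mu$ be the law of $m+1$ consecutive tokens read from a uniformly random starting point. By rotation, the first $m$ and the last $m$ of these tokens have the same law $\pi$. Hence $p'(a\mid h)=\mu(h,a)/\pi(h)$ defines a stationary source with context law $\pi$. Where $\pi(h)=0$, set $p'=p$.

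Only $m$ starting points wrap around, so $\mathrm{TV}(\mu,\nu\otimes p)\le m/L$. It follows that
$$\mathrm{TV}(\pi,\nu)\le\frac mL,\qquad \mathbb E_{h\sim\pi}\mathrm{TV}\big(p'(\cdot\mid h),p(\cdot\mid h)\big)\le\frac{2m}L.$$
Couple the two sources one step at a time, using that the stationary one has context law $\pi$ at every step. Their initial contexts and first $M$ tokens agree except with probability $(2M+1)m/L\le\delta$. The same coupling gives $\mathrm{TV}(\pi\otimes K',\pi\otimes K)\le\delta$, where $K'$ is the $m$-step kernel of $p'$.

*Step 2: its return times are short.* Apply Lemma A.4 to $(\pi,p')$ with $\lambda=e^{m(C+2\varepsilon)}$, and split the sum according to $\pi(z)$.

Because $\pi K'=\pi$, the blocks with $\pi(z)<e^{-\varepsilon m}q^{-m}$ contribute at most $e^{-\varepsilon m}$. The other blocks contribute at most
$$\delta+\sum_{c,z}\pi(c)\big(K(c,z)-e^{m(C+\varepsilon)}q^{-m}\big)_+,$$
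which is $e^{-\Omega(m)}$ by Lemma A.1(a,b). Hence $\Pr(\ell>L')\le\eta$ for some $\eta=e^{-\Omega(m)}$.

*Step 3: the remaining cuts.* Apply Algorithm 1, computed for $(\pi,p')$, to $X'$ successively at the output positions $t_j-t_1$ for $j=2,\dots,k$. Whenever the algorithm is undefined or finds no return within $L'$ steps, delete $L'$ tokens. This capped procedure reads at most $M$ tokens.

On the stationary source, each uncapped deletion preserves the law. So each obeys the tail bound of Step 2, and the capped output is within $k\eta$ of that source. Applying Step 1 to both the edited and the unedited sequence, the output on $X'$ is within $k\eta+2\delta$ of the first $n-t_1$ tokens of $X'$.

Now remove the conditioning. We obtain $\mathrm{TV}(P_Y,Q)\le e^{-\Omega(m)}$, where $Q$ is the output law when only the first burst is deleted. We have $Q\ge\gamma^n$. Inequality (1) with one burst, together with convexity, gives $D(Q\|P_0)\le m\log(1/\gamma)$. Apply Lemma A.1(c). $\square$

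### A.4 The Script Teacher

**Proposition A.6.** *For $0\le R<\kappa$, some teacher forces detectability $\Omega(m)$ on every rule with bursts of length at most $L=\lfloor e^{mR}\rfloor$.*

*Proof.* Choose $\varepsilon,\theta>0$ with $\theta<\beta-\gamma-4\varepsilon$ and $R<\theta\log(\beta/\gamma)$.

*The script.* Take a binary sequence $(w_i)_{i\ge1-m}$ with $w_i=0$ for $i>n$, and write $w^{(t)}=(w_{t-m+1},\dots,w_t)$. We can arrange that, for every $0\le t\le n$:

1. $w^{(t)}$ contains at most $2\varepsilon m$ zeros.
2. $w^{(t)}$ and $w^{(u)}$ differ in at least $\varepsilon m/4$ places whenever $t<u\le n+m$.

To see this, choose the symbols with $i\le n$ independently, each equal to $0$ with probability $\varepsilon$. The $m$ index pairs compared in property 2 form disjoint paths, so at least $m/2$ of them are pairwise disjoint. These pairs disagree independently, each with probability at least $\varepsilon$. Hoeffding's inequality and a union bound over $e^{o(m)}$ conditions give both properties.

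*The teacher.* The *score* of a context is its number of ones minus its number of zeros. Say that a context *reads as* $t\in\{0,\dots,n\}$ if its score is at least $\theta m$ and it is strictly closer in Hamming distance to $w^{(t)}$ than to every other $w^{(u)}$ with $0\le u\le n+m$.

Set $p(\cdot\mid h)=W_{w_{t+1}}$ if $h$ reads as $t$, and $p(\cdot\mid h)=W_0$ if it reads as nothing. The prompt is $w^{(0)}$.

*Typical traces.* Let $\mathcal G$ be the set of paths of length $n+L$ whose context at time $u$ reads as $u$ for $0\le u\le n$, and reads as nothing for $n<u\le n+L$. The teacher gives each path in $\mathcal G$ the same probability as the product law $\prod_{i\ge1}W_{w_i}$ does. We may therefore estimate $\Pr(\mathcal G)$ under this product law, using three facts.

- For $u\le n$, the expected score of $H_u$ is at least $(\beta-\gamma-4\varepsilon)m$. So its score is at least $\theta m$ except with probability $e^{-\Omega(m)}$.
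- Let $u\ne u'$ lie in $[0,n+m]$ with $\min(u,u')\le n$. The distance from $H_u$ to $w^{(u')}$ minus its distance to $w^{(u)}$ is a sum of at least $\varepsilon m/4$ independent terms in $[-1,1]$, each with mean at least $\beta-\gamma$. So it is positive except with probability $e^{-\Omega(m)}$.
- For $u>n+m$, direct calculation gives $\mathbb E(\beta/\gamma)^{\mathrm{score}(H_u)}=1$. So the score reaches $\theta m$ with probability at most $(\gamma/\beta)^{\theta m}$.

There are $e^{o(m)}$ events of the first two kinds and at most $e^{mR}$ of the third. Hence $\Pr(\mathcal G)\ge1-e^{-\Omega(m)}$.

*The test.* Let $\mathcal T$ be the set of outputs in which, for some $m\le t\le n$, the window ending at $t$ does not read as $t$. Then $P_0(\mathcal T)\le e^{-\Omega(m)}$.

Under any mask, the output window ending at $t_1+m$ is $H_{t_1+m+\ell_1}$, whose index is at most $n+L$. On $\mathcal G$, it does not read as $t_1+m$. Thus $P_Y(\mathcal T)\ge1-e^{-\Omega(m)}$, and data processing gives
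$$D(P_Y\|P_0)\ge P_Y(\mathcal T)\log\frac1{P_0(\mathcal T)}-\log2=\Omega(m).\qquad\square$$

### A.5 The Register Teacher

Factor $q=\prod_iq_i$ into prime powers, and identify $\mathcal A$ with the ring $\prod_i\mathbb F_{q_i}$. All linear algebra is done separately in each factor. Choose a monic primitive polynomial of degree $m$ over each field, and combine them into $f(x)=x^m-\sum_{r=1}^ma_rx^{m-r}$. The teacher is
$$X_t=\sum_{r=1}^ma_rX_{t-r}+Z_t,\qquad Z_t\ \text{i.i.d. with law }W.$$
Equivalently, $H_t=TH_{t-1}+Z_t\mathbf b$, where $T$ is the companion matrix and $\mathbf b$ is the last unit vector. Both $a_m$ and $T$ are invertible. In each factor, $f$ is the minimal polynomial of $\mathbf b$ under $T$.

**Lemma A.7.** *For large $m$, one can choose $f$ and $B=m^{O(1)}$ such that:*

*(a) $\Pr(H_{t+d}=z\mid H_t=h)\le Bq^{-m}$ for all $d\ge g$ and all $h,z$.*

*(b) $T^\ell-\mathrm{Id}$ is invertible for $1\le\ell<g$.*

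*(c) $\Pr(H_{t+m^3}=z\mid H_t=h)\ge q^{-m}/2$ for all $h,z$.*

*Proof.* (a) Put $g_0=g/2$ and $\xi=\sum_{r=0}^{g_0-1}Z_{r+1}T^r\mathbf b$. Let $\xi'$ be an independent copy built from noise $Z'$. Then $\xi=\xi'$ exactly when, in every factor, $f$ divides
$$G(x)=\sum_{r=0}^{g_0-1}(Z_{r+1}-Z'_{r+1})x^r.$$
In a given factor, $G$ vanishes identically with probability at most $(1-\gamma)^{g_0}\le q^{-m}$. Otherwise it has at most $g_0/m$ monic irreducible divisors of degree $m$.

There are $\varphi(q_i^m-1)/m$ primitive polynomials of degree $m$ over $\mathbb F_{q_i}$, and Euler's function satisfies $\varphi(N)\ge N/(1+\log_2N)$. Choosing the polynomials independently and uniformly therefore gives
$$\mathbb E_f\Pr(\xi=\xi')\le(\log_2q)q^{-m}+\prod_i\frac{g_0}{\varphi(q_i^m-1)}\le Bq^{-m}$$
for some $B=m^{O(1)}$. Fix an $f$ that meets this bound.

The noise accumulated over $g$ steps has the law of $\xi+T^{g_0}\xi'$. By Cauchy–Schwarz and the invertibility of $T$, each of its point probabilities is at most $\Pr(\xi=\xi')$. For $d>g$, condition on $H_{t+d-g}$.

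(b) In factor $i$, every eigenvalue of $T$ has multiplicative order $q_i^m-1\ge g$.

(c) Since $W=(1-q\gamma)\delta_0+q\gamma U$, each nontrivial additive character of $\mathcal A$ has mean $1-q\gamma$ under $W$. Any $m$ consecutive vectors $T^r\mathbf b$ form a basis. So a nontrivial character of $\mathcal A^m$ is nontrivial on at least one of any $m$ consecutive noise terms. After $m^3$ steps, the absolute values of the nontrivial Fourier coefficients sum to at most $q^m(1-q\gamma)^{m^2}\le1/2$. Fourier inversion gives the claim. $\square$

Define the *residuals* of an output by $e_t=Y_t-\sum_ra_rY_{t-r}$, using the prompt for nonpositive indices. Under $P_0$ they are i.i.d. with law $W$.

Let $\mathbf e_j=(e_{t_j+1},\dots,e_{t_j+m})$ and $\Delta_j=H_{v_j}-H_{u_j}$. For $1\le i\le m$,
$$e_{t_j+i}=Z_{v_j+i}+\sum_{r=i}^ma_r(X_{v_j+i-r}-X_{u_j+i-r}).$$
Hence
$$\mathbf e_j=\Lambda\Delta_j+(Z_{v_j+1},\dots,Z_{v_j+m}),\tag{2}$$
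where $\Lambda$ is triangular with diagonal entries $a_m$, and so is invertible.

Nearby cuts may have strongly dependent residuals, so we select a subset $J=J(s)$ of the cuts of each mask $s$. Set $t_0=-m$ and scan $j=1,\dots,k$. Let $j'$ be the last selected index, initially $0$. Select $j$ if $\ell_j\ge g$ or $t_j-t_{j'}\ge g+m$.

On a wide schedule every cut is selected. In general, one of any $r_0=\lceil g/m\rceil+1$ consecutive cuts is selected. So $|J|\ge\lfloor k/r_0\rfloor$, where $r_0=O(1)$.

**Claim A.8.** *For a fixed mask, every point probability of $(\Lambda\Delta_j)_{j\in J}$ is at most $(Bq^{-m})^{|J|}$. The same holds for $(\mathbf e_j)_{j\in J}$.*

*Proof.* Take $j\in J$ with predecessor $j'$. Condition on the source through time $v_{j'}+m$, or through time $0$ if $j'=0$. This time is at most $u_j$, and it determines all earlier selected blocks. We show that every conditional point probability of $\Delta_j$ is at most $Bq^{-m}$.

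If $\ell_j\ge g$, condition further through time $u_j$ and apply Lemma A.7(a) to $H_{v_j}$.

If $\ell_j<g$, the selection rule leaves at least $g$ steps between the conditioning time and $u_j$. So $H_{u_j}$ has conditional point probabilities at most $Bq^{-m}$. Now $\Delta_j$ equals $(T^{\ell_j}-\mathrm{Id})H_{u_j}$ plus independent noise, and Lemma A.7(b) transfers the bound to $\Delta_j$.

Applying $\Lambda$ and adding the independent noise in (2) both preserve the bound. Multiply over $j\in J$. $\square$

**Lemma A.9.** *Consider any rule with $\bar k=\mathbb E|J(S)|>0$. Let $V(a)$ be the expected number of residuals equal to $a$ in the selected blocks, divided by $m\bar k$. Then*
$$I(X;S)\ge\bar k\big(mD(V\|U)-\log B\big),\tag{3}$$
$$D(P_Y\|P_0)\ge\bar kmD(V\|W)-k\log(n+1).\tag{4}$$

*Proof.* We use the variational inequality $D(P\|Q)\ge\mathbb E_P\log\Psi$, valid when $\Psi\ge0$ and $\mathbb E_Q\Psi\le1$.

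For (3), take
$$\Psi(x,s)=\prod_{j\in J(s)}\Big(B^{-1}\prod_{i=1}^mqV(e_{t_j+i})\Big),$$
where the residuals are those obtained by applying $s$ to $x$. By Claim A.8, $\mathbb E\Psi(X,s)\le1$ for every fixed $s$. So $\Psi$ has mean at most one under $P_X\otimes P_S$. Under $P_{X,S}$, the mean of $\log\Psi$ is the right side of (3).

For (4), consider all families of at most $k$ disjoint intervals of length $m$ in $\{1,\dots,n\}$. There are at most $(n+1)^k$ of them. For each family, the product of $V(e_t)/W(e_t)$ over its positions has mean one under $P_0$. Let $\Psi(y)$ be the average of these products. Bounding $\Psi(Y)$ below by the single term corresponding to $J(S)$ gives (4). $\square$

### A.6 Proofs of the Main Results

**Proof of Theorem 5.1.** The three upper bounds are (1) with all $\ell_j=1$, Proposition A.5, and Proposition A.3. Proposition A.6 gives the lower bound for $C<R<\kappa$. It also covers $R<C$ when $k<r_0$, since $r_0$ is bounded.

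Now let $R<C$ and $k\ge r_0$, and use the register teacher. Then $\bar k\ge k/(2r_0)$. Give each mask a weight that is a product over its cuts, with factor $1/(2ng)$ if $\ell_j<g$ and factor $1/(2nL)$ otherwise. These weights sum to at most one, so the entropy of $S$ is at most the expected negative log-weight. Every cut with $\ell_j\ge g$ belongs to $J$, and therefore
$$I(X;S)\le k\log(2ng)+\bar k\log L.$$
By (3), $D(V\|U)\le R+o(1)$. By (4) and the right-continuity of $E_{\rm sp}$,
$$D(P_Y\|P_0)\ge\frac{km}{2r_0}\big(E_{\rm sp}(R)-o(1)\big)=\Omega(km).\qquad\square$$

**Proof of Theorem 5.2.** Use the register teacher. On wide schedules $\bar k=k$, so (3) and (4) give part (a).

For part (b), fix a law $V$ of full support and $\varepsilon>0$ with $D(V\|U)+\varepsilon<R$. Let $\tau(c,\cdot)$ be the law of the next $m$ tokens when the recursion starts from $c$ with noise law $V$. Lemmas A.1(b) and A.7(c) verify the hypothesis of Lemma A.2 with
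$$d=m^3,\qquad\lambda=2e^{m(D(V\|U)+\varepsilon)},\qquad\eta=e^{-\Omega(m)}.$$
Under the resulting law $Q$, the residuals are independent. Exactly $km$ of them have law $V$, and the rest have law $W$. Lemma A.1(c) now gives
$$D(P_Y\|P_0)\le kmD(V\|W)+e^{-\Omega(m)}.$$
Since $R>0$, mixing a minimizer for $E_{\rm sp}(R)$ with a small amount of $U$ gives admissible laws $V$ with $D(V\|W)$ arbitrarily close to $E_{\rm sp}(R)$. Finally, the schedule is fixed, so $S$ takes at most $L^k$ values and $I(X;S)\le kmR$. $\square$

**Proof of Proposition 5.3.** Let $R<\log q$ and use the register teacher. Let $V'$ be the average law of the $km$ coordinates of $(\Lambda\Delta_j)_j$. By Claim A.8, the proof of (3) also applies to $V'$. Since $I(X;S)\le kmR$, it gives $D(V'\|U)\le R+o(1)$. As $D(\delta_0\|U)=\log q$, the law $V'$ stays bounded away from $\delta_0$.

Because $v_j$ is a stopping time, the noise block in (2) has law $W^{\otimes m}$ and is independent of $\Delta_j$. Hence
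$$V=V'*W=(1-q\gamma)V'+q\gamma U,$$
which stays bounded away from $W$. Inequality (4) gives the lower bound $\Omega(km)$, and (1) matches it.

For $R>\log q$, repeat the proof of Proposition A.5 with $L'=\lfloor e^{mR'}\rfloor$, where $\log q<R'<R$. Replace Algorithm 1 by deleting until the current context first recurs. The resulting capped rule is online. On the stationary source, the uncapped deletion preserves the law by the strong Markov property. By the return-time theorem its mean length is at most $q^m$, so Step 2 holds with $\eta=q^m/L'=e^{-\Omega(m)}$. Steps 1 and 3 are unchanged and give detectability $O(m)$. $\square$
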